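# Optimal Approximation Guarantees under Market Share Constraints for Product Classes: Deterministic Assortments under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

We study the choice of a single assortment under the multinomial logit model, when every product class that appears in the assortment must reach its market share threshold. Zhu, Rusmevichientong and Topaloglu showed that it is NP-hard to guarantee any constant fraction above $\frac12$ of the optimal expected revenue. They attained $\frac12$ in pseudo-polynomial time and asked whether any constant is attainable in polynomial time. We answer this question with the best possible constant. Let $n$ be the number of products and $\theta$ be the probability of a purchase under an optimal assortment. Our first algorithm uses $O(n^3\log n)$ arithmetic operations and earns at least a $\frac{2}{4-\theta}\ge\frac12$ fraction of the optimum. For $\epsilon\in(0,\frac12]$, our second algorithm uses $O(\frac{n^3}{\epsilon^4}\log\frac n\epsilon)$ operations and earns at least a $\frac{1-\epsilon}{2-\theta}$ fraction. This guarantee becomes $(1-\epsilon)\frac{m-1}{m-\theta}$ if the classes in the optimal assortment can be divided into $m\ge2$ groups, each receiving at least an $\epsilon$-fraction of the purchases. Both algorithms satisfy all constraints exactly. For every fixed $m\ge2$ and rational $\theta\in(0,1)$, we show that it is NP-hard to guarantee a constant above $\frac{m-1}{m-\theta}$, even when an optimal assortment has $m$ classes with equal shares. In particular, the approximation threshold at purchase probability $\theta$ is $\frac1{2-\theta}$, unless $P=NP$.

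## 1. Introduction

A retailer that carries the products of a vendor incurs costs that are justified only if those products sell in sufficient volume. Zhu et al. (2026) model this concern by grouping the products into classes. Each class must either be left out of the assortment or capture a prescribed market share. These constraints pull in opposite directions, because a product that helps one class reach its threshold draws customers away from all other classes. If the retailer can randomize the assortment, then Zhu et al. (2026) give a fully polynomial-time approximation scheme (FPTAS). The deterministic variant, in which all customers see the same assortment, is harder.

In this paper, we study the deterministic variant. Zhu et al. (2026) rule out constant factors above $\frac12$ unless $P=NP$. Their Theorem 7.1 gives a $\frac12$-approximation in

$$O\Big(\tfrac{1}{\beta_{\min}^4}K^2n^3\log\big(\tfrac{n\,r_{\max}v_{\max}}{r_{\min}v_{\min}}\big)\big(K+\tfrac1{\beta_{\min}}\log(1+nv_{\max})\big)\log\tfrac1{\beta_{\min}}\Big)$$

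operations. Here, $K$ is the number of classes, $\beta_{\min}$ is the smallest threshold, and $r$ and $v$ refer to the revenues and preference weights. This bound can be exponential in the input size, and their conclusion leaves open whether a constant factor is possible in polynomial time. Our comparisons and theorem numbers refer to their manuscript of September 29, 2024.

**Main Contributions:** We resolve this question and determine how far one can go beyond $\frac12$. Below, $\theta$ is the probability of a purchase under an optimal assortment.

*Optimal Constant in Strongly Polynomial Time.* On every instance, we obtain a feasible assortment that earns at least $\frac2{4-\theta}\ge\frac12$ of the optimum in $O(n^3\log n)$ operations (Theorem 4.4). The guarantee involves no $\epsilon$, and the number of operations does not depend on the thresholds, revenues or weights.

*Guarantees Beyond One Half.* In time polynomial in $n$ and $\frac1\epsilon$, we obtain a feasible assortment that earns at least $\frac{1-\epsilon}{2-\theta}$ of the optimum. The factor is $(1-\epsilon)\frac{m-1}{m-\theta}$ when the classes of the optimal assortment form $m\ge2$ groups, each with at least an $\epsilon$-fraction of the purchases (Theorem 5.3). For example, at $\theta=\frac23$, the factor is $\frac34(1-\epsilon)$ in general and $\frac9{10}(1-\epsilon)$ with four such groups. The algorithm does not need to know $\theta$ or $m$.

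*Matching Complexity Results.* For every fixed $m\ge2$ and rational $\theta\in(0,1)$, the factor $\frac{m-1}{m-\theta}$ cannot be replaced with a larger constant unless $P=NP$ (Theorem 2.1). Nor can we drop the requirement on the sizes of the groups (Theorem 2.2).

Two observations drive our approach. First, an optimal assortment splits into two parts, each of which either lies in one class or has at most $\frac23$ of the total preference weight. A part of the second kind can grow by half and still meet its thresholds, however small those thresholds are. A part of the first kind can grow without limit. Second, each class has a short list of candidates such that any subset of the class can be replaced with a candidate that is only moderately heavier and loses neither preference weight nor weighted revenue. Thus, we can charge all rounding errors to the room created by the split.

**Related Literature:** The closest work is Zhu et al. (2026). Besides the results above, they give FPTASs for one class and for singleton classes, and a scheme that slightly violates the thresholds. We take from them the plan of generating candidates for each class and joining the candidates through a multiple-choice knapsack problem, as well as the idea of creating room by removing a class. They remove the class with the smallest revenue, which may free a market share of only $\beta_{\min}$. This is the source of their pseudo-polynomial running time. Our reductions extend their two-class reduction, in which two binding thresholds force an exact subset sum.

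Without constraints, Talluri and van Ryzin (2004) show that a revenue-ordered assortment is optimal. Désir et al. (2022) give an FPTAS under a capacity constraint. El Housni et al. (2025) bound the ratio between the market shares of any two offered products, and Deng et al. (2026) add a cardinality constraint to the randomized version of that model. These relative constraints differ from the absolute class thresholds that we study.

We also use ideas from knapsack problems. Enumerating a few items and completing greedily goes back to Sahni (1975), and treating large and small items separately to Ibarra and Kim (1975). Our dynamic program with two rounded coordinates adapts Lemma 6.1 of Zhu et al. (2026), which builds on Désir et al. (2022). In group packing, Kulik et al. (2019) compete with a portion of the optimal solution and reserve the remaining capacity for rounding. Our split is in the same spirit.

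**Organization:** In Section 2, we state the problem and our complexity results. In Section 3, we develop an approximation framework. In Section 4, we use it to obtain the factor $\frac12$. In Section 5, we give the guarantees that match our complexity results. Section 6 concludes.

## 2. Problem Formulation and Complexity

The set $\mathcal N$ of $n$ products is partitioned into non-empty classes $\mathcal N^1,\ldots,\mathcal N^K$, where $n^k=|\mathcal N^k|$. Product $i$ has revenue $r_i>0$ and preference weight $v_i>0$, and the no-purchase option has weight one. Class $k$ has threshold $\beta^k>0$. All data are rational. For an assortment $S\subseteq\mathcal N$, define

$$S^k=S\cap\mathcal N^k,\qquad v(S)=\sum_{i\in S}v_i,\qquad p(S)=\sum_{i\in S}r_iv_i,\qquad R(S)=\frac{p(S)}{1+v(S)}.$$

We call $v(S)$ the *weight* and $p(S)$ the *value* of $S$. Its expected revenue is $R(S)$. Class $k$ is *active* in $S$ if $S^k\ne\varnothing$. The problem is

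$$\mathsf{opt}=\max_{S\subseteq\mathcal N}\Big\{R(S)\;:\;v(S^k)\ge\beta^k\,(1+v(S))\ \text{ for every class $k$ active in }S\Big\}.\qquad\textsf{(Market-Share)}$$

An $\alpha$-approximate solution is a feasible assortment with expected revenue at least $\alpha\,\mathsf{opt}$. The empty assortment is feasible. All guarantees are trivial when $\mathsf{opt}=0$, so we assume that $\mathsf{opt}>0$. Running times count arithmetic operations and comparisons. The numbers in our algorithms have encoding lengths polynomial in the input size and, where applicable, in $\frac1\epsilon$.

For a non-empty assortment $S$, the market share of class $k$, its fraction of the expected revenue and the total purchase probability are

$$z_k(S)=\frac{v(S^k)}{1+v(S)},\qquad a_k(S)=\frac{p(S^k)}{p(S)},\qquad \theta(S)=\frac{v(S)}{1+v(S)}.$$

We call the pairs $(z_k(S),a_k(S))$ of the active classes the *profile* of $S$. Removing a class from a feasible assortment preserves feasibility and gives

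$$R(S\setminus\mathcal N^k)=\frac{1-a_k(S)}{1-z_k(S)}\,R(S).\tag{1}$$

In particular, every optimal assortment has $a_k(S)\ge z_k(S)$. The next theorem shows that, whenever these inequalities are strict, the loss of one class is unavoidable.

**Theorem 2.1 (Computational Complexity)** *Fix $m\ge2$ and rational numbers $0<z_k<a_k$ for $k=1,\ldots,m$, with $\sum_k a_k=1$. Set $\psi=\max_k\frac{1-a_k}{1-z_k}$ and fix $\alpha\in(\psi,1]$. Unless $P=NP$, no polynomial-time algorithm gives an $\alpha$-approximate solution on all instances that have $m$ classes, thresholds $\beta^k=z_k$ and an optimal assortment with profile $(z_k,a_k)_{k=1}^m$.*

For rational $\theta\in(0,1)$, choosing $z_k=\frac\theta m$ and $a_k=\frac1m$ yields $\psi=\frac{m-1}{m-\theta}$, which is $\frac1{2-\theta}$ when $m=2$. By the next theorem, having many active classes is of no help if their shares can be very small.

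**Theorem 2.2 (Complexity with Small Classes)** *Fix $m\ge2$, a rational $\theta\in(0,1)$ and $\alpha\in(\frac1{2-\theta},1]$. Unless $P=NP$, no polynomial-time algorithm gives an $\alpha$-approximate solution on all instances that have an optimal assortment with $m$ active classes and total purchase probability $\theta$.*

We prove the two theorems in Appendices A and B.

## 3. Approximation Framework

Our framework competes with assortments that have room to grow. For $\Lambda\ge1$, we call an assortment $A$ **$\Lambda$-safe** if at least one of the following holds:

(a) $A$ is feasible and is contained in one class.

(b) $v(A^k)\ge\beta^k(1+\Lambda\,v(A))$ for every class $k$ active in $A$.

A $\Lambda$-safe assortment is also $\Lambda'$-safe for $1\le\Lambda'\le\Lambda$. A *part* of an assortment $S$ is a union of some of the sets $S^1,\ldots,S^K$. The constraints in the Market-Share problem immediately give

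$$\text{a part $A$ of a feasible $S$ is $\Lambda$-safe if $A$ lies in one class or }\Lambda\,v(A)\le v(S).\tag{2}$$

The input to the framework is a list of candidates for each class. A list $\mathcal F^k$ of subsets of $\mathcal N^k$ is a **$(\lambda,\kappa)$-cover** if, for every non-empty $A\subseteq\mathcal N^k$, some $C\in\mathcal F^k$ satisfies

$$v(A)\le v(C)\le\lambda\,v(A),\qquad p(C)\ge\kappa\,p(A).\tag{3}$$

We store a candidate through its weight, its value and a label from which it can be recovered. Only the final assortment is written out. The following elementary lemma keeps the sizes of our grids independent of the numerical data.

**Lemma 3.1 (Scales)** *Given $s$ positive numbers, sorting and $O(s)$ further operations yield at most $s$ positive numbers, called scales, such that every non-empty subset sum lies in $[\ell,2\ell]$ for some scale $\ell$.*

*Proof:* Sort the numbers as $c_1\le\cdots\le c_s$. Set $P_i=c_1+\cdots+c_i$, $P_0=0$ and $\ell_i=\max\{c_i,P_{i-1}\}$. Given a non-empty subset with sum $y$, let $i$ be the smallest index with $P_i\ge y$. Since $y>P_{i-1}$, the subset contains an index that is at least $i$, so $y\ge c_i$. Thus, $\ell_i\le y\le P_{i-1}+c_i\le2\ell_i$. ■

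Fix an integer $M\ge5$ and set $\delta=1/M$. We use the following budgets for the total weight and levels for dividing a budget among the classes:

$$\mathsf{Grid}=\Big\{\tfrac{1+\delta}{1-\delta}\,(1+j\delta)\,\ell\;:\;\ell\text{ is a scale of }(v_i:i\in\mathcal N),\ j=0,\ldots,M\Big\},$$

$$\mathsf{Level}=\big\{\lceil(1+\delta)^j\rceil:j=0,1,\ldots\big\}\cap[1,KM].$$

**Approximation Framework:**

**Step 1. (Generate Candidates)** Construct a $(\lambda,\kappa)$-cover $\mathcal F^k$ for each class $k$.

**Step 2. (Screen Candidates)** For each $B\in\mathsf{Grid}$, class $k$ and $t\in\mathsf{Level}$, let $C^k(B,t)$ have the largest value among all $C\in\mathcal F^k$ with

$$\beta^k(1+B)\le v(C)\le t\,\frac{B}{KM}.$$

If there is no such candidate, then level $t$ is unavailable for class $k$ under budget $B$.

**Step 3. (Join Candidates)** For each $B\in\mathsf{Grid}$, select at most one available level $t^k$ for each class. Maximize the total value of the corresponding candidates $C^k(B,t^k)$, subject to the selected levels adding up to at most $KM$. Let $S(B)$ be the union of these candidates.

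**Step 4. (Return Best Assortment)** Among the assortments $S(B)$ and the candidates that are feasible when offered alone, return an assortment $\widehat S$ with the largest expected revenue.

**Theorem 3.2 (Approximation Framework)** *Let $\Lambda\ge\lambda(1+4\delta)$. The assortment $\widehat S$ is feasible, and every $\Lambda$-safe assortment $A$ satisfies*

$$R(\widehat S)\ge\frac{\kappa\,p(A)}{1+\Lambda\,v(A)}.\tag{4}$$

*With $F=\sum_k|\mathcal F^k|$, Steps 2 to 4 take $O\big(F\log F+n^2M^2\log(nM)\,(nM+\log F)\big)$ operations.*

*Proof:* The selected levels add up to at most $KM$, so $v(S(B))\le B$. Each class $k$ active in $S(B)$ has weight at least $\beta^k(1+B)\ge\beta^k(1+v(S(B)))$. Thus, every $S(B)$ is feasible, and so is $\widehat S$.

Inequality (4) is trivial for $A=\varnothing$, so let $A$ be non-empty. Suppose that $A$ satisfies (a) with $A\subseteq\mathcal N^k$, and take $C\in\mathcal F^k$ as in (3). Since $\frac{v(C)}{1+v(C)}\ge\frac{v(A)}{1+v(A)}\ge\beta^k$, Step 4 considers $C$. By (3), we have $R(C)\ge\kappa\,p(A)/(1+\lambda v(A))$, which gives (4).

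Suppose that $A$ satisfies (b). For each class $k$ active in $A$, take $C^k\in\mathcal F^k$ that satisfies (3) for $A^k$. All sums below are over these classes. The number $y=\sum_kv(C^k)$ is the weight of a non-empty subset of $\mathcal N$, and $y\le\lambda v(A)$. By Lemma 3.1, we have $y\in[\ell,2\ell]$ for some scale $\ell$. The smallest integer $j\ge0$ with $(1+j\delta)\ell\ge y$ satisfies $j\le M$ and $(1+j\delta)\ell\le(1+\delta)y$. Therefore, some $B\in\mathsf{Grid}$ satisfies

$$\frac{1+\delta}{1-\delta}\,y\;\le\;B\;\le\;\frac{(1+\delta)^2}{1-\delta}\,y\;\le\;(1+4\delta)\,y\;\le\;\Lambda\,v(A),\tag{5}$$

where the third inequality uses $\delta\le\frac15$. By (b) and (5), we get $v(C^k)\ge v(A^k)\ge\beta^k(1+B)$.

Set $u=B/(KM)$. Let $t^k=\lceil(1+\delta)^{j}\rceil$, where $j\ge0$ is the smallest integer with $(1+\delta)^ju\ge v(C^k)$. Whether $j=0$ or $j\ge1$, we have $v(C^k)\le t^ku\le(1+\delta)v(C^k)+u$. Summing and using the first inequality in (5) gives

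$$u\sum_kt^k\le(1+\delta)\,y+\delta B\le B.$$

Thus, $\sum_kt^k\le KM$, and each $t^k$ is in $\mathsf{Level}$. Moreover, $C^k$ passes the test in Step 2 for $(B,t^k)$, so these levels form a feasible selection in Step 3. It follows that $p(S(B))\ge\sum_kp(C^k)\ge\kappa\,p(A)$. Since $v(S(B))\le B\le\Lambda v(A)$, we obtain (4).

For the running time, note that $K\le n$, $|\mathsf{Grid}|=O(nM)$ and $|\mathsf{Level}|=O(M\log(nM))$. In $O(F\log F)$ operations, we place each list in a balanced search tree, ordered by weight, that records the candidate of largest value in each subtree. Each $C^k(B,t)$ is then a range maximum query, taking $O(\log F)$ operations. For each $B$, we solve Step 3 exactly through the recursion

$$J_k(b)=\max\Big\{J_{k-1}(b),\ \max_{t\le b,\ t\text{ available}}\big\{p(C^k(B,t))+J_{k-1}(b-t)\big\}\Big\},\qquad b=0,\ldots,KM,$$

with $J_0\equiv0$. Each budget therefore takes $O(K\,|\mathsf{Level}|\,(KM+\log F))$ operations, which gives the stated bound. ■

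## 4. Optimal Constant Factor in Strongly Polynomial Time

To obtain the factor $\frac12$ rather than $\frac12-\epsilon$, we construct covers with $\kappa=1$.

**Generating Candidate Solutions:**

Sort the products once by decreasing revenue. For $Q\subseteq\mathcal N$ and $s=0,\ldots,|Q|$, let $\mathsf{Top}(Q,s)$ consist of the first $s$ products of $Q$ in this order. The next lemma is the usual greedy exchange argument.

**Lemma 4.1 (Revenue-Ordered Completion)** *Suppose that all products in $Q$ have weight at most $\tau$, where $\tau>0$. For every $D\subseteq Q$, some $T=\mathsf{Top}(Q,s)$ satisfies $v(D)\le v(T)\le v(D)+\tau$ and $p(T)\ge p(D)$.*

*Proof:* If $D=\varnothing$, then take $s=0$. Otherwise, take the smallest $s$ with $v(T)\ge v(D)$, so that $v(T)\le v(D)+\tau$. Let $\bar r$ be the smallest revenue in $T$. The products in $D\setminus T$ have revenue at most $\bar r$, and $v(T\setminus D)\ge v(D\setminus T)$. Hence, $p(T\setminus D)\ge\bar r\,v(T\setminus D)\ge\bar r\,v(D\setminus T)\ge p(D\setminus T)$. ■

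We put all singletons of class $k$ in $\mathcal F^k$. In addition, for each pair of distinct $i,j\in\mathcal N^k$ with $v_i\ge v_j$ and each $\tau\in\{\frac34v_j,\,v_j\}$, we set $Q=\{h\in\mathcal N^k\setminus\{i,j\}:v_h\le\tau\}$ and include the candidates

$$\{i,j\}\cup\mathsf{Top}(Q,s),\qquad s=0,\ldots,|Q|.$$

**Lemma 4.2 (Candidates without Loss of Value)** *These lists are $(\frac{11}8,1)$-covers. They contain $O(n^3)$ candidates in total and take $O(n^3)$ operations to construct.*

*Proof:* A singleton covers itself. Let $A\subseteq\mathcal N^k$ have at least two products. Let $i$ and $j$ be its two heaviest products, with $v_i\ge v_j$, and set $D=A\setminus\{i,j\}$.

If every product in $D$ has weight at most $\frac34v_j$, then choose $\tau=\frac34v_j$. Since $v(A)\ge2v_j$, we get $\tau\le\frac38v(A)$. Otherwise, choose $\tau=v_j$. Now $v(A)\ge\frac{11}4v_j$, so $\tau\le\frac4{11}v(A)\le\frac38v(A)$. In both cases, $D\subseteq Q$. With $T$ from Lemma 4.1, the candidate $C=\{i,j\}\cup T$ satisfies $v(A)\le v(C)\le\frac{11}8v(A)$ and $p(C)\ge p(A)$.

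Class $k$ has $O((n^k)^2)$ choices of $(i,j,\tau)$. For each choice, one pass in revenue order gives the weights and values of all its candidates. ■

**Degradation in the Objective:**

The next lemma is a standard balanced partition argument. It shows that two safe assortments account for all of an optimal one.

**Lemma 4.3 (Splitting)** *Every feasible assortment $S$ is the disjoint union of two $\frac32$-safe assortments, possibly empty.*

*Proof:* By (2), it suffices to split $S$ into two parts, each of which lies in one class or has weight at most $\frac23v(S)$. If $v(S^k)\ge\frac13v(S)$ for some $k$, then use $S^k$ and $S\setminus S^k$. Otherwise, collect the sets $S^1,S^2,\ldots$ until their total weight first reaches $\frac13v(S)$. This part and its complement in $S$ both have weight at most $\frac23v(S)$. ■

**Theorem 4.4 (Optimal Constant Factor)** *In $O(n^3\log n)$ operations, we can obtain a feasible solution $\widehat S$ to the* Market-Share *problem such that, for every optimal assortment $S^*$,*

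$$R(\widehat S)\ \ge\ \frac{2}{4-\theta(S^*)}\,\mathsf{opt}\ \ge\ \frac12\,\mathsf{opt}.$$

*Proof:* Run the framework with the covers in Lemma 4.2 and $M=44$. We have $\kappa=1$ and $\lambda(1+4\delta)=\frac{11}8\cdot\frac{12}{11}=\frac32$. Since $F=O(n^3)$ and $M$ is constant, Theorem 3.2 gives feasibility and the running time.

Split $S^*$ into $A_1$ and $A_2$ as in Lemma 4.3. By (4), we have $R(\widehat S)\,(1+\frac32v(A_j))\ge p(A_j)$ for $j=1,2$. Adding the two inequalities gives

$$R(\widehat S)\,\big(2+\tfrac32\,v(S^*)\big)\ge p(S^*).$$

Dividing by $1+v(S^*)$, we obtain $R(\widehat S)\,(2-\frac12\theta(S^*))\ge\mathsf{opt}$. ■

## 5. Matching the Approximation Thresholds

To approach the factors in Theorem 2.1, we need candidates that add very little weight. In return, we allow a small loss of value.

**Generating Candidate Solutions:**

Recall that $\delta=1/M$. For class $k$, consider each scale $\ell$ of $(v_i:i\in\mathcal N^k)$ and each scale $\pi$ of $(r_iv_i:i\in\mathcal N^k)$. Set $L=\{i\in\mathcal N^k:v_i>\delta\ell\}$ and $Q=\mathcal N^k\setminus L$. For $i\in L$, define

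$$f_i=\Big\lfloor\frac{v_i}{\delta^2\ell}\Big\rfloor,\qquad g_i=\Big\lfloor\frac{r_iv_i}{\delta^2\pi}\Big\rfloor.$$

For $f,g\in\{0,\ldots,2M^2\}$, let $G(f,g)$ be a heaviest set $G\subseteq L$ with $\sum_{i\in G}f_i=f$ and $\sum_{i\in G}g_i=g$, if such a set exists. We put in $\mathcal F^k$ all the candidates

$$G(f,g)\cup\mathsf{Top}(Q,s),\qquad s=0,\ldots,|Q|.$$

**Lemma 5.1 (Accurate Candidates)** *These lists are $(1+3\delta,1-2\delta)$-covers. They contain $O(n^3M^4)$ candidates in total and take $O(n^3M^4)$ operations to construct.*

*Proof:* Given a non-empty $A\subseteq\mathcal N^k$, choose scales with $v(A)\in[\ell,2\ell]$ and $p(A)\in[\pi,2\pi]$. The sums $f=\sum_{i\in A\cap L}f_i$ and $g=\sum_{i\in A\cap L}g_i$ are at most $2M^2$. Thus, $G=G(f,g)$ exists and $v(G)\ge v(A\cap L)$. Every $i\in L$ has $f_i\ge M$, so $G$ and $A\cap L$ each contain at most $2M$ products. Therefore,

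$$v(G)\le\delta^2\ell\,(f+2M)\le v(A\cap L)+2\delta\ell,\qquad p(G)\ge\delta^2\pi g\ge p(A\cap L)-2\delta\pi.$$

Apply Lemma 4.1 with $D=A\cap Q$ and $\tau=\delta\ell$ to obtain $T$. The candidate $C=G\cup T$ satisfies $v(A)\le v(C)\le v(A)+3\delta\ell$ and $p(C)\ge p(A)-2\delta\pi$. Since $\ell\le v(A)$ and $\pi\le p(A)$, we obtain (3).

For the running time, fix $(k,\ell,\pi)$. Products with $f_i>2M^2$ or $g_i>2M^2$ never appear in any $G(f,g)$, and binary search gives the remaining floors. Indexing $L$ as $1,\ldots,|L|$, we compute the weights of all sets $G(f,g)$ through

$$V_i(f,g)=\max\{V_{i-1}(f,g),\ v_i+V_{i-1}(f-f_i,g-g_i)\}.$$

Here, $V_0(0,0)=0$, while all other initial states and all states with a negative coordinate take the value $-\infty$. This recursion and the listing of the candidates take $O(n^kM^4)$ operations. Class $k$ has at most $(n^k)^2$ pairs of scales, which gives the stated bounds. ■

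**Degradation in the Objective:**

With these candidates, the framework nearly matches every assortment that has a small amount of room.

**Lemma 5.2 (Competing with Safe Assortments)** *For $\epsilon\in(0,\frac12]$, in $O(\frac{n^3}{\epsilon^4}\log\frac n\epsilon)$ operations, we can obtain a feasible assortment $\widehat S$ with $R(\widehat S)\ge(1-\epsilon)R(A)$ for every $(1+\epsilon)$-safe assortment $A$.*

*Proof:* Use the covers in Lemma 5.1 with $M=\lceil12/\epsilon\rceil$, and set $\Lambda=1+8\delta$. Since $\delta\le\frac\epsilon{12}$, we have $(1+3\delta)(1+4\delta)\le\Lambda\le1+\epsilon$. Thus, $A$ is $\Lambda$-safe, and Theorem 3.2 gives

$$R(\widehat S)\ge\frac{1-2\delta}{1+8\delta}\,R(A)\ge(1-10\delta)\,R(A)\ge(1-\epsilon)\,R(A).$$

The running time follows from the same theorem with $F=O(n^3M^4)$. ■

**Theorem 5.3 (Guarantees Beyond One Half)** *For $\epsilon\in(0,\frac12]$, in $O(\frac{n^3}{\epsilon^4}\log\frac n\epsilon)$ operations, we can obtain a feasible solution $\widehat S$ to the* Market-Share *problem with the following properties. Let $S^*$ be any optimal assortment, with profile $(z_k,a_k)$ and total purchase probability $\theta$.*

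*(i) We have $R(\widehat S)\ge\frac{1-\epsilon}{2-\theta}\,\mathsf{opt}$.*

*(ii) If the classes active in $S^*$ can be divided into $m\ge2$ groups, each with total market share at least $\epsilon\theta$, then $R(\widehat S)\ge(1-\epsilon)\frac{m-1}{m-\theta}\,\mathsf{opt}$.*

*(iii) For every class $k$ with $z_k\ge\epsilon\theta$, we have $R(\widehat S)\ge(1-\epsilon)\frac{1-a_k}{1-z_k}\,\mathsf{opt}$.*

*Proof:* Take $\widehat S$ from Lemma 5.2 and set $W=v(S^*)$. Suppose that $A_1,\ldots,A_m\subseteq S^*$ are $(1+\epsilon)$-safe and that each product of $S^*$ lies in exactly $m-1$ of them. Adding the inequalities $R(\widehat S)(1+v(A_j))\ge(1-\epsilon)p(A_j)$ gives

$$R(\widehat S)\,\big(m+(m-1)W\big)\ge(1-\epsilon)(m-1)\,p(S^*).$$

Dividing by $1+W$, we obtain

$$R(\widehat S)\,(m-\theta)\ge(1-\epsilon)(m-1)\,\mathsf{opt}.\tag{6}$$

The two assortments in Lemma 4.3 are $(1+\epsilon)$-safe because $\epsilon\le\frac12$. Thus, (6) with $m=2$ gives (i).

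Next, remove from $S^*$ any group of classes with total market share at least $\epsilon\theta$. The remaining part $A$ has $v(A)\le(1-\epsilon)W$, so $(1+\epsilon)v(A)\le W$, and $A$ is $(1+\epsilon)$-safe by (2). Removing each of the $m$ groups in turn and using (6) gives (ii). Removing class $k$ alone and using Lemma 5.2 with (1) gives (iii). ■

For a fixed profile, (iii) applies to every active class once $\epsilon\le\min_kz_k/\theta$. Therefore, unless $P=NP$, for every profile in Theorem 2.1, the supremum of the factors attainable in polynomial time is exactly $\max_k\frac{1-a_k}{1-z_k}$. Likewise, (i) and (ii) match Theorem 2.1 with equal shares.

We close with two consequences. The first expresses a tight guarantee in terms of the input alone.

**Corollary 5.4 (Lower Bound on the Thresholds)** *Fix a rational $\beta\in(0,\frac12)$ and consider the instances with $\beta^k\ge\beta$ for all $k$. The assortment in Theorem 5.3 is $\frac{1-\epsilon}{2(1-\beta)}$-approximate. Unless $P=NP$, no polynomial-time algorithm guarantees a constant above $\frac1{2(1-\beta)}$ on these instances.*

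*Proof:* If $S^*$ has one active class, then it is $(1+\epsilon)$-safe, and Lemma 5.2 gives the factor $1-\epsilon$. Otherwise, $\theta\ge2\beta$, and we use Theorem 5.3(i). For the second statement, use Theorem 2.1 with $m=2$, $z_1=z_2=\beta$ and $a_1=a_2=\frac12$. ■

The second recovers the guarantee in Theorem 6.3 of Zhu et al. (2026), with a number of operations that no longer depends on the numerical data.

**Corollary 5.5 (Small Violations)** *For $\epsilon\in(0,\frac12]$, in $O(\frac{n^3}{\epsilon^4}\log\frac n\epsilon)$ operations, we can obtain an assortment with expected revenue at least $(1-\epsilon)\,\mathsf{opt}$ in which each active class $k$ has market share at least $\beta^k/(1+\epsilon)$.*

*Proof:* Each class $k$ active in $S^*$ has weight at least $\beta^k(1+v(S^*))\ge\frac{\beta^k}{1+\epsilon}\big(1+(1+\epsilon)v(S^*)\big)$. Thus, $S^*$ is $(1+\epsilon)$-safe in the instance with thresholds $\beta^k/(1+\epsilon)$. Apply Lemma 5.2 to that instance. ■

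## 6. Conclusions

We showed that the deterministic assortment problem with market share constraints admits a $\frac12$-approximation in strongly polynomial time. Unless $P=NP$, this constant is optimal, and the approximation threshold is $\frac1{2-\theta}$ when an optimal assortment has a fixed rational purchase probability $\theta$. Three questions remain. Our algorithm approaches $\frac1{2-\theta}$, and we do not know whether this factor itself is attainable. We did not optimize the constants in the running times or test the algorithms computationally. Lastly, our revenue-ordered completion can increase the number of offered products, so a cardinality constraint would require different candidates.

## Appendix A: Proof of Theorem 2.1

We reduce from the partition problem, which is NP-complete; see Garey and Johnson (1979). Given positive integers $c_1,\ldots,c_s$ with sum $2H$, where $H$ is an integer, this problem asks whether some subset has sum $H$.

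**Construction of the Instance:**

Fix a rational $\eta\in(0,\frac13]$ with $(1+\eta)\psi<\alpha$. Set

$$\theta=\sum_kz_k<1,\qquad w_k=\frac{z_k}{1-\theta},\qquad W=\sum_kw_k=\frac\theta{1-\theta},\qquad\rho_k=\frac{a_k}{z_k}>1,$$

so that $w_k=z_k(1+W)$. Class $k$ has threshold $z_k$, and all of its products have revenue $\rho_k$. For $k\ge2$, class $k$ has one product, with weight $w_k$. Class 1 has an anchor product with weight $(1-\eta)w_1$, and one product with weight $\eta w_1c_i/H$ for each $i=1,\ldots,s$.

The total weight of class 1 is $(1+\eta)w_1$. A subset of class 1 without the anchor has weight at most $2\eta w_1<w_1$. Thus, class 1 has a subset with weight exactly $w_1$ if and only if the partition instance has a solution. In that case, there is an assortment with $v(S^k)=w_k$ for all $k$. It is feasible, has profile $(z_k,a_k)_{k=1}^m$ and earns $\sum_k\rho_kz_k=1$.

**Assortments with All Classes Active:**

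Let $S$ be feasible with all classes active, and set $y=v(S^1)$, so that $v(S)=W+y-w_1$. The constraint for class 2 reads $w_2\ge z_2(1+v(S))$. It gives $v(S)\le W$, and hence $y\le w_1$. The constraint for class 1 reads $y\ge z_1(1+v(S))=w_1+z_1(y-w_1)$, and hence $y\ge w_1$. Thus, $y=w_1$, the partition instance has a solution and $R(S)=1$.

**Assortments with an Inactive Class:**

Suppose that $S^j=\varnothing$ for some $j$. Since $\rho_k>1>\psi$ and $v(S^k)\le(1+\eta)w_k$ for all $k$, we have

$$p(S)-\psi\,v(S)\le(1+\eta)\sum_{k\ne j}(\rho_k-\psi)\,w_k=(1+\eta)\,\frac{(1-a_j)-\psi\,(\theta-z_j)}{1-\theta}\le(1+\eta)\,\psi,$$

where the last inequality uses $1-a_j\le\psi(1-z_j)$. Therefore, $p(S)\le(1+\eta)\psi\,(1+v(S))$, so $R(S)\le(1+\eta)\psi<\alpha$.

If the partition instance has a solution, then $\mathsf{opt}=1$, an optimal assortment has the prescribed profile, and every $\alpha$-approximate solution has all classes active. If it has no solution, then no feasible assortment has all classes active. Thus, we can decide the partition instance by running the supposed algorithm up to its polynomial time bound and checking whether it returns a feasible assortment with all classes active. ■

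## Appendix B: Proof of Theorem 2.2

Set $\psi_0=\frac1{2-\theta}$, and fix a rational $\eta\in(0,\frac13]$ with $\frac{1+\eta}{1-\eta}\,\psi_0<\alpha$. Given a partition instance, set $\zeta=\frac{\eta\,\theta(1-\theta)}{4H}$. We use the construction in Appendix A with this $\eta$ and with

$$z_1=\theta-\zeta,\qquad a_1=\psi_0,\qquad z_k=\frac\zeta{m-1},\qquad a_k=\frac{1-\psi_0}{m-1}\quad\text{for }k\ge2.$$

These numbers have polynomial encoding length. We have $z_1\ge\frac\theta2$, $\psi_0>\theta$ and $\zeta<\frac{1-\theta}{2-\theta}=1-\psi_0$, so $0<z_k<a_k$ for all $k$. Consider a feasible assortment $S$ and set $y=v(S^1)$. There are three cases.

First, if class 1 is inactive, then $R(S)\le p(S)\le\sum_{k\ge2}\rho_kw_k=\frac{1-\psi_0}{1-\theta}=\psi_0<\alpha$.

Second, if class 1 is the only active class, then $y\le(1+\eta)w_1$ and $\zeta\le\eta$ give

$$R(S)=\frac{\rho_1y}{1+y}\le(1+\eta)\,\frac{\rho_1w_1}{1+w_1}=\frac{(1+\eta)\,\psi_0}{1-\zeta}<\alpha.$$

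Third, suppose that class 1 and some other class are both active. The constraint for the other class gives $y\le v(S)\le W$. The constraint for class 1 gives $y\ge z_1(1+y)$, so $y\ge\frac{z_1}{1-z_1}$. Dividing these bounds by $w_1$, we obtain

$$1-\frac\eta H<1-\frac\zeta{1-\theta}\le\frac{1-\theta}{1-\theta+\zeta}\le\frac y{w_1}\le1+\frac\zeta{z_1}<1+\frac\eta H.$$

Without the anchor, we would have $y/w_1\le2\eta\le1-\eta/H$, so $S$ contains the anchor. Then $y/w_1-1$ is an integer multiple of $\eta/H$, which forces $y=w_1$. Thus, the partition instance has a solution. Furthermore, $v(S^k)\le w_k$ for all $k$, so $p(S)-v(S)\le\sum_k(\rho_k-1)w_k=1$, which gives $R(S)\le1$.

If the partition instance has a solution, then an assortment with $v(S^k)=w_k$ for all $k$ is feasible and earns one, so it is optimal. It has $m$ active classes and total purchase probability $\theta$, and every $\alpha$-approximate solution falls into the third case. If the partition instance has no solution, then no feasible assortment falls into the third case. As in Appendix A, the supposed algorithm would decide the partition problem. ■
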